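# Time-Uniform Gradient Estimation for Interacting Multiple Model Particle Filters with Infinite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study particle estimates of the gradient of a filtering mean when the probability of switching regime depends on the whole regime history. The main theorem of Brady, Luo, Wang, Elvira and Li asserts that their estimator for this problem is consistent at each fixed time. We show that the assertion can fail when the regime cache has memory, and we replace it by a stronger result. Our estimator leaves the filter unchanged and builds control variates by exchanging the recent parts of two ancestral paths. With $N$ particles it costs $\mathcal O(N)$ per time-step and needs no tuning. If the memory of the model decays like $n^{-\beta}$ for some $\beta>1$, its $L^2$ error is $\mathcal O(N^{-1/2})$ uniformly in time. The condition on $\beta$ is sharp, and no estimator that only reweights the particles attains this rate.

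## 1. Introduction

Regime-switching models describe systems that move between finitely many modes of behaviour. When the switching is not Markov, each particle of a filter must carry a summary of the regimes it has visited [1, 2]. In [1] this summary is a learned deterministic cache, and the state is estimated by the interacting multiple model particle filter (IMMPF) of [3]. Training uses a differentiable variant, the DIMMPF. Theorem 3 of [1] states that its gradient estimates converge in $L^2$ at each fixed time, without a rate or any control over long sequences.

Much more is known for strongly mixing Markov models. The asymptotic variance of the estimator that accumulates scores along ancestral paths [4, 5] can grow linearly in time [6]. Averaging over possible ancestors removes this growth. The resulting $\mathcal O(N^2)$ estimator has time-uniform error $\mathcal O(N^{-1/2})$ [6] and bias $\mathcal O(N^{-1})$ [7], and it has stable linear-cost versions [8, 9].

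These results need a transition density. A deterministic cache provides none, and may determine the entire regime history, leaving nothing to average over. Old scores can still be truncated or discounted [10, 11], at the price of a bias. For path-dependent models, [12] bounds the error of the filter uniformly in time. That bound requires sufficiently fast exponential forgetting, has a rate slower than $N^{-1/2}$, and does not cover gradients.

Our contributions are the following.

- We give a counterexample to Theorem 3 of [1].
- We construct a linear-cost gradient estimator that converges at rate $N^{-1/2}$ at each fixed time, whatever the memory of the cache.
- We prove that the rate is uniform in time when memory decays like $n^{-\beta}$ with $\beta>1$. For $\beta>2$ we also obtain a uniform $\mathcal O(N^{-1})$ bias, and error bounds for training losses that improve with the sequence length.
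- We prove that every reweighting estimator is slower by a power of $N$ in the worst case, and that the theorem fails at $\beta=1$.

Section 2 sets out the model and Section 3 the existing estimators. Section 4 contains the new estimator and the main theorem, Section 5 the lower bounds, and Section 6 our conclusions. The longer proofs are in the appendices.

## 2. Problem Statement

The model of [1] has a regime $k_t$ taking one of $N_{\rm reg}$ values, a cache $r_t$, a state $x_t$ and an observation $y_t$:
$$
k_t\sim K^\theta(\cdot\mid r_{t-1}),\quad r_t=R^\theta(k_t,r_{t-1}),\quad x_t\sim M^\theta(\cdot\mid x_{t-1},k_t),\quad y_t\sim G^\theta(\cdot\mid x_t,k_t).
$$
The components may depend on time, and the observations are fixed. We take $\theta$ scalar; for a vector the results apply to each coordinate.

Write $u_t=(k_t,e_t)$, where $e_t$ is either $x_t$ or the noise used to simulate it. In both cases $x_t$ and $r_t$ are computed recursively from the path $\xi=u_{0:t}$. Let $m_t$ be the conditional density of $e_t$ with respect to a $\sigma$-finite measure that does not depend on $\theta$. With $K_t$ and $G_t$ the switching probability and the likelihood as functions of the path, put
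$$
q_t(u_{0:t})=K_t(k_t\mid u_{0:t-1})\,m_t(e_t\mid u_{0:t-1},k_t)\,G_t(u_{0:t}).
$$
Define
$$
Q_tf=\int q_tf\,du_t,\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,\qquad P_{s,t}f=\frac{Q_{s,t}f}{Q_{s,t}1}.
$$
The path at time $-1$ is empty. Thus $\mathbb P_t=P_{-1,t}$ is the posterior of $u_{0:t}$, and $P_{s,t}$ is its conditional law given $u_{0:s}$. For test functions $\psi_t(u_{0:t})$, we wish to estimate $g_t=\nabla_\theta\mathbb P_t(\psi_t)$.

**Assumption 1.** For each $t$, the functions $q_t$ and $\psi_t$ are continuously differentiable in $\theta$, $G_t>0$, and $\nabla_\theta q_t=h_tq_t$. The functions $G_t,h_t,\psi_t,\nabla_\theta\psi_t$ are bounded, locally uniformly in $\theta$.

Write $\Delta f(\xi,\xi')=f(\xi)-f(\xi')$. Differentiation under the integral gives
$$
g_t=\mathbb P_t(\nabla_\theta\psi_t)+\frac12\sum_{s=0}^t\mathbb P_t^{\otimes2}(\Delta\psi_t\,\Delta h_s).\tag{1}
$$

To measure memory, let $\operatorname{var}_nf$ be the supremum of $|f(\xi)-f(\xi')|$ over paths sharing their last $n$ coordinates. In particular $\operatorname{var}_0f=\operatorname{osc}f$. For a function of two paths, the earlier coordinates of both may be changed. Set
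$$
[f]=\sup_{n\ge0}(1+n)^\beta\operatorname{var}_nf.
$$

**Assumption 2.** There are $\beta>1$ and $A\ge1$ such that, for every $t$, we have $q_t>0$ and
$$
\operatorname{var}_n\log q_t\le A(1+n)^{-\beta}\ \ (n\ge1),\qquad \sup G_t\le A\inf Q_t1,\qquad [h_t],[\psi_t],[\nabla_\theta\psi_t]\le A.
$$

Unless stated otherwise, $C$ denotes a constant depending only on $A$, $\beta$ and $N_{\rm reg}$, which may change between lines.

**Problem analysis**

Assumption 2 requires no constant to be small. It includes the strongly mixing models of [6], whose variations vanish for $n\ge2$.

For further examples take $e_t=x_t$ and a bounded test function $\psi(x_t,k_t)$. Suppose that $M^\theta(x'\mid x,k)/M^\theta(x'\mid\tilde x,k)$, $G^\theta$, $1/G^\theta$, $1/K^\theta$, $\nabla_\theta\log M^\theta$ and $\nabla_\theta\log G^\theta$ are uniformly bounded.

If $R^\theta$ and $K^\theta$ are smooth and $R^\theta(k,\cdot)$ contracts a compact convex set by a factor $\lambda<1$, then the chain rule shows that $r_t$ and $\nabla_\theta r_t$ have variations $\mathcal O((1+n)\lambda^n)$. Assumption 2 then holds for every $\beta$. This covers the gated cache of [1] whenever it is a contraction.

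Polynomial memory occurs in semi-Markov switching. If the cache holds the current regime and the time $d$ spent in it, it suffices that $\log K^\theta$ and $\nabla_\theta\log K^\theta$ converge at rate $d^{-\beta}$ as $d\to\infty$.

## 3. Background

### 3.1. The interacting multiple model particle filter

Let $N$ be a multiple of $N_{\rm reg}$, and assign regimes $k^1,\dots,k^N$ to the particles in equal numbers. Let $\mathcal F_t=\sum_n\bar w_t^n\delta_{\xi_t^n}$ be the weighted measure of the ancestral paths, with $\mathcal F_{-1}$ the unit mass on the empty path.

At time $t$, put $\kappa_t(k)=\mathcal F_{t-1}(K_t(k\mid\cdot))$. Independently for each $n$, choose ancestor $a$ with probability proportional to $\bar w_{t-1}^aK_t(k^n\mid\xi_{t-1}^a)$, and extend its path by $k^n$ and a draw from $m_t$. The weights are
$$
w_t^n=N_{\rm reg}\,\kappa_t(k^n)\,G_t(\xi_t^n),\qquad \bar w_t^n=w_t^n\Big/\sum_lw_t^l.
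$$
If $\kappa_t(k^n)=0$, the ancestor is arbitrary. Let $\mathcal G_t$ be the history of the filter up to time $t$. Then
$$
\mathbb E\Big[\frac1N\sum_nw_t^nf(\xi_t^n)\,\Big|\,\mathcal G_{t-1}\Big]=\mathcal F_{t-1}(Q_tf),\qquad 0\le w_t^n\le N_{\rm reg}\sup G_t.\tag{2}
$$

### 3.2. Differentiating the filter

The DIMMPF reparameterises $x_t$ and gives its weights the derivative
$$
\nabla_\theta\log w_t^n=\nabla_\theta\log G_t(\xi_t^n)+\nabla_\theta\log\sum_l\bar w_{t-1}^lK^\theta(k^n\mid r_{t-1}^l)\,\bot\big[M^\theta(x_t^n\mid x_{t-1}^l,k^n)\big],\tag{3}
$$
where $\bot$ stops gradients. The sum includes ancestors that could not have produced the cache $r_t^n$. It therefore loses the dependence between the cache and earlier scores.

**Proposition 1.** *There is a model satisfying the hypotheses of Theorem 3 of [1] in which the DIMMPF gradient at time $3$ is zero for every $N$, although $g_3\ne0$.*

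*Proof.* Take regimes $\pm1$, a constant likelihood, $x_t\sim\mathcal N(k_t,1)$ and $\psi(x)=\sin x$. Let $k_0,k_1,k_2$ be independent with means $0,\theta,0$, where $|\theta|<1/2$. The cache stores $k_1$, and $k_3$ has conditional mean $k_1/2$. The proposal dominates the target, and the weights, $\psi$ and their derivatives are bounded. Since $\mathbb Ek_3=\theta/2$, we have $g_3=e^{-1/2}\sin(1)/2$.

At time $2$ the sum in (3) is $\frac12\bot[M(x_2^n\mid k^n)]\sum_l\bar w_1^l$, whose derivative is zero. Hence $\nabla_\theta\bar w_2^n=0$ for all $n$. The next transition does not involve $\theta$, so $\nabla_\theta\bar w_3^n=0$. The particle locations also have derivative zero. ∎

## 4. The Exchange Gradient Estimator

In (1), old scores are multiplied by a factor $\Delta\psi_t$ of order one, so they contribute noise long after they have ceased to matter. We replace this factor by one that decays with the age of the score, without changing the expectation.

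Exchanging parts of two independent copies is an established way of bounding and estimating covariances in statistical physics [13, 14, 15]. Replacing a remote past by a fixed one is also classical [16], and we divide effort between lags as in multilevel Monte Carlo [17]. The new ingredients are the recursion (4), which handles infinite memory at almost linear cost in the lag, and its particle analysis.

### 4.1. Constructing the control variates

Define lags and blocks by
$$
\ell_j=j-1+\lfloor2^{\sqrt j}\rfloor,\qquad L_j=\ell_{j+1},\qquad I_j=\{s\ge0:\ell_j\le t-s<L_j\}\qquad(j\ge0).
$$
The lags increase strictly from $\ell_0=0$. We use three properties: $L_j/L_{j-1}\to1$, the gaps $\ell_j-\ell_{j-1}$ grow faster than any power of $j$, and $\sum_j(j+1)^2L_j^{-\delta}<\infty$ for all $\delta>0$.

Fix any reference sequence $u_0^*,u_1^*,\dots$. For $j\ge1$ with $\ell_j\le t$, define two maps on pairs of paths:

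- $S_j$ exchanges their last $\ell_j$ coordinates.
- $\Pi_j$ keeps their last $\ell_j$ coordinates and replaces all earlier ones by the reference sequence.

Put
$$
\pi_j(\xi,\xi')=\prod_{s=t-\ell_j+1}^tq_s(\xi)q_s(\xi'),\qquad \alpha_j=\min\Big\{1,\frac{\pi_j\circ S_j}{\pi_j}\Big\},
$$
with $\alpha_j=0$ where $\pi_j=0$. For a bounded function $f$ of one path, define
$$
D_0=\Delta f,\qquad a_j=D_{j-1}\circ\Pi_j,\qquad D_j=D_{j-1}-a_j\alpha_j.\tag{4}
$$
By induction, $\|D_j\|_\infty\le2^j\operatorname{osc}f$.

**Lemma 1.** *Let Assumption 1 hold, $\ell_j\le t$ and $-1\le s\le t-\ell_j$. If $F$ is a bounded function of the two paths up to time $t-\ell_j$, then*
$$
P_{s,t}^{\otimes2}(FD_j)=P_{s,t}^{\otimes2}(F\Delta f).
$$

*Proof.* Each $\alpha_i$ is symmetric in the two paths, so by induction $D_i$ and $a_i$ are antisymmetric. Since $a_i$ depends only on the last $\ell_i$ coordinates, $a_i\circ S_i=-a_i$.

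Let $1\le i\le j$. The map $S_i$ preserves the dominating measure, the function $F$, and the factors of the density up to time $t-\ell_i$. It also preserves $\alpha_i\pi_i=\min\{\pi_i,\pi_i\circ S_i\}$. Thus $P_{s,t}^{\otimes2}(Fa_i\alpha_i)$ equals its own negative and vanishes. Now use $D_j=\Delta f-\sum_{i=1}^ja_i\alpha_i$. ∎

**Lemma 2.** *Under Assumptions 1 and 2,*
$$
\|D_j\|_\infty\le C[f]L_j^{-\beta},\qquad[D_j]\le C[f],
$$
*and, for $0\le s\le t$,*
$$
\operatorname{osc}P_{s,t}f\le C[f](1+t-s)^{-\beta}.\tag{5}
$$

*Proof.* The proof is given in Appendix A. ∎

### 4.2. Estimating the gradient

Take $f=\psi_t$, and set $B_j=\sum_{s\in I_j}h_s$ and $H_j=\frac12D_j\Delta B_j$. Equation (1) and Lemma 1 give the exact identity
$$
g_t=\mathbb P_t(\nabla_\theta\psi_t)+\sum_{j:\ell_j\le t}\mathbb P_t^{\otimes2}(H_j).\tag{6}
$$
Let
$$
N_j=\Big\lfloor\frac{2N}{(j+1)^4L_j}\Big\rfloor.
$$
Call a level $j$ with $\ell_j\le t$ *active* if $N_j\ge1$, and *inactive* otherwise. Active levels have $L_j\le2N$. For each of them, draw $N_j$ pairs $Z_{j,i}$ independently from $\mathcal F_t^{\otimes2}$. The estimator is
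$$
\hat g_t=\mathcal F_t(\nabla_\theta\psi_t)+\sum_{j\ \rm active}\frac1{N_j}\sum_{i=1}^{N_j}H_j(Z_{j,i}).\tag{7}
$$
It uses neither $A$ nor $\beta$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For every $t$ there is $C_t<\infty$ such that $\|\hat g_t-g_t\|_2\le C_tN^{-1/2}$ for all $N$.*

*(ii) If Assumption 2 holds, then for all $N$,*
$$
\sup_{t\ge0}\|\hat g_t-g_t\|_2\le\frac C{\sqrt N}.
$$

*(iii) If Assumption 2 holds with $\beta>2$, then for all $N$, $T$ and deterministic $|c_t|\le1$,*
$$
\sup_{t\ge0}|\mathbb E\hat g_t-g_t|\le\frac CN,\qquad\Big\|\sum_{t<T}c_t(\hat g_t-g_t)\Big\|_2\le C\Big(\sqrt{\frac TN}+\frac TN\Big).
$$

*The same statements hold with $\mathcal F_t(\psi_t)-\mathbb P_t(\psi_t)$ in place of $\hat g_t-g_t$.*

*Proof.* The proof is given in Appendix D. ∎

These are the rates previously obtained through backward kernels for strongly mixing Markov models [6, 7, 18].

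### 4.3. Training losses

Consider a loss $\mathcal L=T^{-1}\sum_{t<T}\Phi_t(\mathbb P_t\psi_t)$, and estimate its gradient by $T^{-1}\sum_{t<T}\Phi_t'(\mathcal F_t\psi_t)\hat g_t$. Quadratic $\Phi_t$ give the mean squared filtering error. Since $\mathbb P_t(1/G_t)=1/p(y_t\mid y_{0:t-1})$, the choice $\psi_t=1/G_t$ and $\Phi_t=\log$ gives the average negative log-likelihood.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $|\nabla_\theta\psi_t|\le A$, and that the first three derivatives of $\Phi_t$ are bounded by $A$ on $[\inf\psi_t,\sup\psi_t]$. Then the estimate of $\nabla_\theta\mathcal L$ has $L^2$ error at most $CN^{-1/2}$. If $\beta>2$, its $L^1$ error is at most $C\{(NT)^{-1/2}+N^{-1}\}$.*

*Proof.* By (6) and Lemma 2, $|g_t|\le A+C\sum_jL_j^{1-\beta}\le C$. The first claim then follows from Theorem 1(ii). Put $\varepsilon_t=\mathcal F_t\psi_t-\mathbb P_t\psi_t$. The error of the $t$-th summand is
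$$
\Phi_t'(\mathbb P_t\psi_t)(\hat g_t-g_t)+\Phi_t''(\mathbb P_t\psi_t)g_t\varepsilon_t+\mathcal O\big(\varepsilon_t^2+|\varepsilon_t||\hat g_t-g_t|\big).
$$
Apply part (iii) to the linear terms, and part (ii) with Cauchy–Schwarz to the remainder. ∎

### 4.4. The full algorithm and its cost

**Algorithm 1.** At each time $t$:

1. Advance the IMMPF, storing the ancestors, inputs $u_t$, states and scores of the particles. Advance the state of the reference path.
2. For each active $j$, draw $N_j$ pairs of particles and trace them back $\min\{t,L_j\}$ steps.
3. For each pair and $i=1,\dots,j$, compute $\alpha_i$ and
$$
a_i=\Delta\psi_t\circ\Pi_i-\sum_{1\le l<i}a_l\,(\alpha_l\circ\Pi_i).
$$
4. Set $D_j=\Delta\psi_t-\sum_{i=1}^ja_i\alpha_i$ and return (7).

Step 3 agrees with (4) because $a_l\circ\Pi_i=a_l$ for $l<i$.

We count an evaluation of a model component or its derivative as one operation. Categorical draws cost $\mathcal O(1)$ each by the alias method. A pair at level $j$ needs $\mathcal O((j+1)^2)$ runs of the state recursion, each of length at most $L_j$ and started from a stored state. The cost of a time-step is therefore at most a constant times
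$$
N+\sum_jN_j(j+1)^2L_j\le N+2N\sum_j(j+1)^{-2}=\mathcal O(N).
$$
Only the last $\min\{t,2N\}+1$ generations are needed. For reverse-mode differentiation, replace $\nabla_\theta\psi_t$ and $h_s$ in (7) by $\psi_t$ and $\log q_s$. Then differentiate with the paths $u$, the weights and the $D_j$ held fixed.

## 5. Lower Bounds

Both examples in this section have regimes $\pm1$, no noise $e_t$, and state $x_t=x_{t-1}/3+k_t$ with $x_{-1}=0$. The state determines the path, so every function of the path is a function of $x_t$. Gradients are taken at $\theta=0$.

### 5.1. Reweighting cannot attain the Monte Carlo rate

A *reweighting estimator* has the form $\zeta_t(\psi)=\sum_nc_t^n\psi(\xi_t^n)$. Its coefficients may be arbitrary random variables, computed at any cost, but they may not depend on $\psi$. In the example below this class contains the DIMMPF. It also contains the ancestral, marginal, backward-sampling, fixed-lag and discounted estimators of the filter derivative, applied to the IMMPF particles.

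**Theorem 2.** *Let the $k_t$ be independent with mean $\theta$, let $G_t=1$, and let $\beta>1$. There is $c_\beta>0$ such that every reweighting estimator satisfies*
$$
\varepsilon:=\sup_t\ \sup_{|\psi|\le1,\ [\psi]\le2}\|\zeta_t(\psi)-\nabla_\theta\mathbb P_t(\psi)\|_2\ \ge\ c_\beta\,N^{-\frac12+\frac1{4\beta}}(\log N)^{\frac12-\beta},
$$
*where $\psi$ does not depend on $\theta$.*

Assumption 2 holds here with $A=2$, so the corresponding supremum for (7) is at most $CN^{-1/2}$.

*Proof.* Assume $\varepsilon<\infty$. The gradient is $\mathbb E[\psi\sum_sk_s]$ under independent uniform signs. Let $m=\lceil3\log_2N\rceil$ and $t\ge m$. Let $\Omega$ be the event that any two particles sharing their last $m$ signs have the same path.

The parents of distinct particles are independent and uniform. They are distinct and of equal sign with probability at most $1/2$. Hence $\Pr(\Omega^c)\le\binom N22^{1-m}\le1/2$.

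Let $\chi$ be the product of a subset of the last $m$ signs. Then $m^{-\beta}\chi$ is an admissible test function. The gradient for $\chi$ is $1$ for the $m$ singletons and $0$ otherwise. Writing $\zeta_t(w)$ for the mass of the paths ending in $w\in\{\pm1\}^m$, Parseval's identity gives
$$
\mathbb E\sum_w\zeta_t(w)^2=2^{-m}\sum_\chi\mathbb E\zeta_t(\chi)^2\le2m^{2\beta}\varepsilon^2+2m2^{-m}.
$$
On $\Omega$, the total variation norm $\|\zeta_t\|$ equals $\sum_w|\zeta_t(w)|$, a sum with at most $N$ non-zero terms. Therefore
$$
\mathbb E[\|\zeta_t\|^2\mathbf 1_\Omega]\le B:=2Nm^{2\beta}\varepsilon^2+2.
$$

Now take $\ell=\lceil24B\rceil$ and $t\ge\max\{\ell,m\}$. Let $X$ be the sum of the last $\ell$ signs. The function $\psi=\ell^{-\beta}\operatorname{sign}X$ is admissible. Its gradient is $\ell^{-\beta}\mathbb E|X|\ge\ell^{-\beta}\sqrt{\ell/3}$, by Hölder's inequality and $\mathbb EX^4\le3\ell^2$. Restricting the error to $\Omega$ gives
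$$
\varepsilon\ge\ell^{-\beta}\big(\sqrt{\ell/6}-\sqrt B\big)\ge25^{-\beta}B^{1/2-\beta}.
$$
If $B\le4$, this bounds $\varepsilon$ below by a constant. Otherwise $B\le4Nm^{2\beta}\varepsilon^2$, so $\varepsilon^{2\beta}\ge25^{-\beta}(4Nm^{2\beta})^{1/2-\beta}$. The claim follows in either case. ∎

### 5.2. The memory exponent is sharp

**Proposition 2.** *For every $\eta>0$ there is $A$ with the following property. For each integer $L\ge1$ there are a time $t$ and two models satisfying Assumption 1 and the inequalities of Assumption 2 with $\beta=1$. Any estimator that uses only the model at $\theta=0$ and the scores $h_s$ with $s>t-L$ has $L^2$ error at least $(2L)^{-\eta}$ in one of them.*

Taking $L=2N$ and $\eta<1/2$ shows that Theorem 1(ii) fails at $\beta=1$. No window of length polynomial in $N$ repairs it.

*Proof.* Choose $J$ with $\tanh J=2^{-\eta}$, and the least $m$ with $2^m>L$. Put $t=2^m-1$, $\tau_i=t+1-2^i$ for $0\le i\le m$, and $\psi_s=k_s$. A priori the signs are independent and uniform, except that $k_0$ has mean $\theta$ in one model and $-\theta$ in the other. Let $G_s=1$ for $s>t$, and otherwise
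$$
\log G_s=J\sum_{0\le i<m:\ \tau_i\le s}2^{-i}k_{\tau_i}k_{\tau_{i+1}}.
$$
Then $|\log G_s|\le2J$. Term $i$ involves only the last $2^{i+1}$ coordinates, so $\operatorname{var}_n\log G_s\le8J/(1+n)$. Thus $A$ depends only on $J$.

Term $i$ occurs $2^i$ times. Under $\mathbb P_t$, the signs $k_{\tau_m},\dots,k_{\tau_0}$ therefore form an Ising chain with coupling $J$, running from $k_0$ to $k_t$. Hence $g_t=\pm(\tanh J)^m$, and $|g_t|=2^{-m\eta}\ge(2L)^{-\eta}$. The models coincide at $\theta=0$, and their scores differ only at time $0\le t-L$. The estimator has the same law in both, which proves the claim. ∎

## 6. Conclusions

Exchanging ancestral paths gives gradient estimates for the IMMPF that are consistent for caches with arbitrary memory and have linear cost. They converge at the Monte Carlo rate uniformly in time throughout the range of summable polynomial memory.

The results have limitations. Assumption 1 bounds logarithmic derivatives, whereas [1] bounds derivatives of the weights. Like the conditions of [6], Assumption 2 is uniform over the state space, and it excludes the unbounded Gaussian models simulated in [1]. We have analysed independent resampling only. The constants have not been optimised, and we have not tested the estimator numerically.

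## Appendix A. Proof of Lemma 2

Suppose that two paths $z,z'$ up to time $s$ share their last $m\ge0$ coordinates. For any common continuation $v$, Assumption 2 gives
$$
\sum_{i=s+1}^t|\log q_i(z,v)-\log q_i(z',v)|\le C(1+m)^{1-\beta}.\tag{A.1}
$$
With $m=0$ this yields $\alpha_j\ge\epsilon$, for some $\epsilon\in(0,1)$ depending only on $A$ and $\beta$. Since $x\mapsto\min\{1,e^x\}$ is 1-Lipschitz, for $n>\ell_i$ we also have
$$
\operatorname{var}_n\alpha_i\le4A\sum_{m=n-\ell_i+1}^n(1+m)^{-\beta}\le C\min\{\ell_i(n-\ell_i)^{-\beta},(n-\ell_i)^{1-\beta}\}.\tag{A.2}
$$

Normalise $[f]=1$ and put $d_j=\|D_j\|_\infty$. The function $a_i$ depends only on the last $\ell_i$ coordinates, and $|a_i|\le d_{i-1}$. Hence, for $n>\ell_j$,
$$
\operatorname{var}_nD_j\le2(1+n)^{-\beta}+\sum_{i=1}^jd_{i-1}\operatorname{var}_n\alpha_i.\tag{A.3}
$$
Writing $D_j=(1-\alpha_j)D_{j-1}+\alpha_j(D_{j-1}-D_{j-1}\circ\Pi_j)$ gives
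$$
d_j\le(1-\epsilon)d_{j-1}+\operatorname{var}_{\ell_j}D_{j-1}.
$$

Let $b_j=L_j^\beta d_j$ and $b_j^*=\max_{i\le j}b_i$, so that $d_{i-1}=b_{i-1}\ell_i^{-\beta}$. Apply (A.3) to $D_{j-1}$. Use the first bound of (A.2) when $\ell_i\le\ell_j/2$, and the second otherwise. This gives
$$
b_j\le\Big\{(1-\epsilon)\Big(\frac{L_j}{L_{j-1}}\Big)^\beta+Cj(\ell_j-\ell_{j-1})^{1-\beta}\Big\}b_{j-1}^*+C\sum_{i=1}^{j-1}b_{i-1}\ell_i^{1-\beta}+C.
$$
The expression in braces tends to $1-\epsilon$. Choose $i_0$ with $C\sum_{i>i_0}\ell_i^{1-\beta}\le\epsilon/4$, and bound the terms with $i\le i_0$ using $d_i\le2^i$. For all $j$ beyond some $j_0(A,\beta)$ we obtain
$$
b_j\le(1-\epsilon/2)b_{j-1}^*+C.
$$
The earlier $b_j$ are bounded because $d_j\le2^j$. By induction $b_j\le C$ for all $j$, which is the first claim.

For $n\ge2L_j$, (A.2) and (A.3) give $\operatorname{var}_nD_j\le Cn^{-\beta}(1+\sum_{i\ge1}\ell_i^{1-\beta})$. For $n<2L_j$, use $\operatorname{var}_nD_j\le2d_j$. Thus $[D_j]\le C$.

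Finally, choose $j$ with $\ell_j\le t-s<L_j$. Lemma 1 with $F=1$ gives $\operatorname{osc}P_{s,t}f\le d_j$, which proves (5). ∎

## Appendix B. Fluctuations of the scores

To reach every $\beta>1$, we need a sum of $L$ scores to fluctuate on a scale close to $\sqrt L$. Assumptions 1 and 2 are in force.

**Lemma B.1.** *Let $-1\le v\le t$, let $I\subset(v,t]$ be an interval of at most $L$ integers, and let $B=\sum_{s\in I}h_s$. For all $\delta,p>0$,*
$$
\sup P_{v,t}\mathbf 1\{|B-\mathbb P_tB|>L^{1/2+\delta}\}\le C_{\delta,p}L^{-p}.
$$

*Proof.* We first show that $\mathbb P_t$ mixes uniformly in $t$. Let $i=s+d\le t$, let $0\le f\le1$ depend only on $u_{i+1:t}$, and put $F=Q_{i,t}f/\sup Q_{i,t}1$. By (A.1), $\operatorname{var}_mF\le Cm^{1-\beta}$ for $m\ge1$. So $F$ is within $Cm^{1-\beta}$ of a $[0,1]$-valued function of the last $m$ coordinates, whose seminorm is at most $m^\beta$. By (5),
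$$
\operatorname{osc}P_{s,i}F\le Cm^{1-\beta}+C(m/d)^\beta.
$$
The same holds for the function $F_1$ obtained from $f=1$, and $F_1\ge1/C$ by (A.1). Now $P_{s,t}f=P_{s,i}F/P_{s,i}F_1$. Taking $m=\lceil\sqrt d\rceil$ gives $\operatorname{osc}P_{s,t}f\le\varphi(d)$, where $\varphi(d)\le1$ depends only on $A,\beta,d$ and tends to zero.

We use Ibragimov's inequality [19]. It states that if $|\Pr(E\mid\mathcal A)-\Pr(E)|\le\varphi$ for every $E\in\mathcal B$, then
$$
|\operatorname{Cov}(X,Y)|\le2\varphi^{1/a}\|X\|_a\|Y\|_b
$$
for $\mathcal A$-measurable $X$, $\mathcal B$-measurable $Y$ and conjugate exponents $a,b$. The doubling argument that follows is classical [20].

For even $p\ge2$, let $\Sigma_p(n)$ be the supremum of $\|B-\mathbb P_tB\|_{L^p(\mathbb P_t)}$ over $t$ and intervals of at most $n$ integers. Put $\Sigma_0=0$, and note that $\Sigma_p(n)\le An$.

Split an interval of at most $2n$ integers into its first $n$, the next $d$, and the rest. Let $X$ be the centred sum over the first part. In the sum over the last part, replace all coordinates preceding that part by the reference sequence. This changes the sum by at most $A\sum_m(1+m)^{-\beta}$. Let $Y$ be the centred result. Then
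$$
|B-\mathbb P_tB-X-Y|\le C+Ad.
$$

Expand $\mathbb P_t(X+Y)^p$, and apply Ibragimov's inequality to $X^l$ and $Y^{p-l}$ with $a=p/l$. The products of means vanish for $l=1$ and $l=p-1$. The others involve moments of order at most $p-2$. Taking $p$-th roots,
$$
\Sigma_p(2n)\le\big(2+2^{p+1}\varphi(d)^{1/p}\big)^{1/p}\Sigma_p(n)+2\Sigma_{p-2}(n)+C_{p,d}.
$$
Choose $d$ so that the first coefficient is less than $2^{(1+\delta)/2}$. Iteration over powers of two and induction on $p$ give $\Sigma_p(n)\le C_{\delta,p}n^{(1+\delta)/2}$.

It remains to condition on $u_{0:v}$. Replacing $u_{0:v}$ by the reference sequence changes $B$ by at most $C$. By (A.1), every conditional law of $u_{v+1:t}$ given $u_{0:v}$ is at most $C$ times its marginal law. The moment bounds therefore hold under $P_{v,t}$. Markov's inequality with a sufficiently high moment completes the proof. ∎

## Appendix C. Particle estimates for functions of two paths

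We begin with an elementary expansion. Let $\rho=N^{-1}\sum_nV^n\delta_{\xi^n}$ have independent summands with $0\le V^n\le c$, and let $\bar\rho=\mathbb E\rho$. For bounded symmetric $H$,
$$
\rho^{\otimes2}H-\bar\rho^{\otimes2}H=\Gamma+U,\qquad\Gamma=2((\rho-\bar\rho)\otimes\bar\rho)H,\quad U=(\rho-\bar\rho)^{\otimes2}H.
$$
Here $\mathbb E\Gamma=0$ and
$$
\|\Gamma\|_4\le\frac{C_c\|H\|_\infty}{\sqrt N},\qquad\mathbb E\Gamma^2\le\frac{C_c}N\bar\rho^{\otimes2}(H^2),\qquad\|U\|_2\le\frac{C_c\|H\|_\infty}N.\tag{C.1}
$$
The first two bounds follow from independence, with Cauchy–Schwarz for the second. For the third, $N^2U$ is a sum of $N$ bounded diagonal terms and of bounded off-diagonal terms, which are orthogonal for distinct unordered pairs.

For the rest of this appendix, let Assumptions 1 and 2 hold and fix $t$. We use the standard interpolation [21]
$$
\mu_s(f)=\frac{\mathcal F_sQ_{s,t}f}{\mathcal F_sQ_{s,t}1},\qquad\mu_{-1}=\mathbb P_t,\quad\mu_t=\mathcal F_t.
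$$
Set
$$
V_s^n=\frac{w_s^n\,Q_{s,t}1(\xi_s^n)}{\mathcal F_{s-1}Q_{s-1,t}1},\qquad\rho_s=\frac1N\sum_nV_s^n\delta_{\xi_s^n},\qquad Y_s=\rho_s(1).
$$
We have $Q_{s-1,t}1\ge\inf Q_s1\cdot\inf Q_{s,t}1$. Thus (2), (A.1) and Assumption 2 give $V_s^n\le C$. With $\bar\rho_s=\mathbb E[\rho_s\mid\mathcal G_{s-1}]$, the definitions and (2) give
$$
\rho_sP_{s,t}=Y_s\mu_s,\qquad\bar\rho_sP_{s,t}=\mu_{s-1}.\tag{C.2}
$$
In particular, given $\mathcal G_{s-1}$, the variable $Y_s$ has mean one and is an average of $N$ independent bounded variables.

**Lemma C.1.** *For bounded symmetric $H$, let $\omega_n=\min\{\|H\|_\infty,[H](1+n)^{-\beta}\}$. Then*
$$
\mathcal F_t^{\otimes2}H-\mathbb P_t^{\otimes2}H=\sum_{s=0}^t\Gamma_s+\mathcal R,
$$
*where the $\Gamma_s$ are martingale differences for $(\mathcal G_s)$ and*
$$
\mathbb E\Gamma_s^2\le\frac CN\min\{\omega_{t-s}^2,\ \mathbb E\mu_{s-1}^{\otimes2}(H^2)\},\qquad\|\mathcal R\|_2\le\frac CN\sum_{n\ge0}\omega_n.
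$$

*Proof.* Let $J=P_{s,t}^{\otimes2}H-\mu_{s-1}^{\otimes2}H$. By (C.2), $\bar\rho_s^{\otimes2}J=0$. Applying (5) in each variable gives $|J|\le C\omega_{t-s}$. Jensen's inequality gives $\bar\rho_s^{\otimes2}(J^2)\le\mu_{s-1}^{\otimes2}(H^2)$.

The increment $\Lambda_s=\mu_s^{\otimes2}H-\mu_{s-1}^{\otimes2}H$ satisfies $Y_s^2\Lambda_s=\rho_s^{\otimes2}J$, so $|\Lambda_s|\le C\omega_{t-s}$. The expansion above, applied conditionally on $\mathcal G_{s-1}$, gives $Y_s^2\Lambda_s=\Gamma_s+U_s$ with the stated bound on $\Gamma_s$. Moreover,
$$
\Lambda_s-\Gamma_s=U_s+(\Gamma_s+U_s)(1-Y_s^2)+\Lambda_s(1-Y_s^2)^2.
$$
Since $Y_s\le C$ and $\|1-Y_s^2\|_4\le CN^{-1/2}$, (C.1) bounds the $L^2$ norm of the right side by $C\omega_{t-s}/N$. Sum over $s$. ∎

**Lemma C.2.** *Let $-1\le v\le t$ with $t-v\le2N$. If a set of paths $E$ satisfies $\sup P_{v,t}\mathbf 1_E\le\eta$, then*
$$
\mathbb E\mu_s(E)\le C\sqrt\eta+2Ne^{-N/C}\qquad(-1\le s\le t).
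$$

*Proof.* We may assume $\eta\le1$. For $s\le v$, the measure $\mu_s$ is a mixture of the laws $P_{v,t}(z,\cdot)$, so $\mu_s(E)\le\eta$.

For $s>v$, let $W=\prod_{i=v+1}^sY_i$, and let $\Omega$ be the event that every factor is at least $1/2$. By (C.2), $\mathbb E[W\mu_s(E)]=\mathbb E\mu_v(E)\le\eta$. Hoeffding's inequality gives $\Pr(\Omega^c)\le2Ne^{-N/C}$. Since
$$
y^{-1}\mathbf 1\{y\ge1/2\}\le1-(y-1)+2(y-1)^2,
$$
successive conditioning gives $\mathbb E[W^{-1}\mathbf 1_\Omega]\le(1+C/N)^{2N}\le C$. Finally,
$$
\mathbb E[\mu_s(E)\mathbf 1_\Omega]\le\mathbb E[W\mu_s(E)^2]^{1/2}\,\mathbb E[W^{-1}\mathbf 1_\Omega]^{1/2}\le C\sqrt\eta.\qquad∎
$$

## Appendix D. Proof of Theorem 1

A function $f$ of one path is treated as the symmetric function $(f(\xi)+f(\xi'))/2$. Each $H_j$ is symmetric, being a product of two antisymmetric functions.

**Part (i).** We show by induction that, for bounded symmetric $H$,
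$$
\|\mathcal F_t^{\otimes2}H-\mathbb P_t^{\otimes2}H\|_2\le C_t\|H\|_\infty N^{-1/2}.\tag{D.1}
$$
This is trivial at time $-1$. Let $\rho=N^{-1}\sum_nw_t^n\delta_{\xi_t^n}$ and $c=\mathbb P_{t-1}Q_t1>0$. By (2), (C.1) and the induction hypothesis for $Q_t^{\otimes2}H$,
$$
\|\rho^{\otimes2}H-c^2\mathbb P_t^{\otimes2}H\|_2\le C_t\|H\|_\infty N^{-1/2}.
$$
Apply this to $H$ and to the constant $1$ in the identity
$$
c^2\mathcal F_t^{\otimes2}H=\rho^{\otimes2}H+(c^2-\rho(1)^2)\mathcal F_t^{\otimes2}H.
$$
This proves (D.1).

For fixed $t$, (6) contains finitely many bounded functions. Once $N$ is large enough, every level is active and $N_j\ge N/C_t$, so sampling pairs adds an error of at most $C_tN^{-1/2}$. Smaller $N$ are absorbed into $C_t$.

**Part (ii).** For $\psi_t$ and $\nabla_\theta\psi_t$, Lemma C.1 applies with $\omega_n\le C(1+n)^{-\beta}$ and gives error $CN^{-1/2}$. Put $\delta=(\beta-1)/2$. We show that level $j$ contributes an $L^2$ error of at most
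$$
C(j+1)^2L_j^{-\delta}N^{-1/2}.\tag{D.2}
$$
This is summable in $j$, so it proves the claim.

Write $L=L_j$ and $E=\{|B_j-\mathbb P_tB_j|>L^{1/2+\delta}\}$. Apply Lemma B.1 with $v=\max\{t-L,-1\}$ and $p=28$. It gives $\mathbb P_t(E)\le CL^{-28}$. If $j$ is active then $L\le2N$, and Lemma C.2 gives
$$
\max_s\mathbb E\mu_s(E)\le CL^{-14}.\tag{D.3}
$$
By Lemma 2, $|H_j|\le CL^{-1/2-\delta}$ when neither path lies in $E$, and $|H_j|\le CL^{1-\beta}$ always. Hence
$$
\mathbb P_t^{\otimes2}(H_j^2)\le CL^{-1-2\delta},\qquad\text{and for active }j,\quad\mathbb E\mathcal F_t^{\otimes2}(H_j^2)\le CL^{-1-2\delta}.\tag{D.4}
$$

*Inactive levels.* Here $L^{-1/2}\le(j+1)^2N^{-1/2}$. By (D.4), the omitted term $\mathbb P_t^{\otimes2}H_j$ is bounded by (D.2).

*Sampling of pairs.* For active $j$ we have $N_j\ge N/((j+1)^4L)$. By (D.4), the average over pairs differs from $\mathcal F_t^{\otimes2}H_j$ by at most (D.2) in $L^2$.

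*Particle error.* It remains to bound $(\mathcal F_t^{\otimes2}-\mathbb P_t^{\otimes2})H_j$ for active $j$. Consider $H=\frac12D_j\chi(\Delta B_j)$, where $\chi$ is odd and 1-Lipschitz, and $|\chi(\Delta B_j)|\le b$ with $b\ge1$.

Lemma 2 gives $\|H\|_\infty\le CbL^{-\beta}$. For $n\ge2L$ we have $\operatorname{var}_n\Delta B_j\le CLn^{-\beta}$, so
$$
\operatorname{var}_nH\le C(b+L^{1-\beta})n^{-\beta}.
$$
Together these bounds give $[H]\le Cb$. In Lemma C.1 we therefore have
$$
\omega_n\le Cb(L+n)^{-\beta},\qquad\sum_n\omega_n\le CbL^{1-\beta},\qquad\sum_n\omega_n^2\le Cb^2L^{1-2\beta}.\tag{D.5}
$$

Let $\chi_0$ be the projection onto $[-2L^{1/2+\delta},2L^{1/2+\delta}]$. Split $H_j=H'+H''$, using $\chi=\chi_0$ for $H'$ and $\chi(x)=x-\chi_0(x)$ for $H''$.

For $H'$ take $b=2L^{1/2+\delta}$. By Lemma C.1, (D.5) and $L\le2N$, its error is at most
$$
CbL^{-\beta}\big(\sqrt{L/N}+L/N\big)\le CL^{-\delta}N^{-1/2}.
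$$

For $H''$ take $b=AL$, and rescale to $\tilde H=L^{\beta-1}H''$. Then $|\tilde H|\le C$, and the sequence $\omega_n$ for $\tilde H$ satisfies $\sum_n\omega_n\le CL$. Since $\tilde H$ vanishes unless one of the paths lies in $E$, (D.3) gives $\mathbb E\mu_s^{\otimes2}(\tilde H^2)\le CL^{-14}$ for every $s$. Its martingale in Lemma C.1 thus satisfies
$$
\mathbb E\Big(\sum_s\Gamma_s\Big)^2\le\frac CN\sum_n\min\{\omega_n^2,L^{-14}\}\le\frac CNL^{-7}\sum_n\omega_n\le\frac{CL^{-6}}N.
$$

The remainder has two bounds. Lemma C.1 gives $\|\mathcal R\|_2\le CL/N$. Also, the whole error $(\mu_t^{\otimes2}-\mu_{-1}^{\otimes2})\tilde H$ has norm at most $CL^{-7}$, so subtracting the martingale gives $\|\mathcal R\|_2\le CL^{-3}$. The geometric mean of these bounds is $CL^{-1}N^{-1/2}$.

The error for $H''$ is therefore at most $CL^{-\beta}N^{-1/2}$. This proves (D.2).

**Part (iii).** Apply Lemma C.1 to $\nabla_\theta\psi_t$ and to each active $H_j$, using (D.5) with $\chi(x)=x$ and $b=AL_j$. Since $\beta>2$, the sequence
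$$
\bar\omega_n=(1+n)^{-\beta}+\sum_jL_j(L_j+n)^{-\beta}
$$
has sum at most $C+C\sum_jL_j^{2-\beta}<\infty$. The inactive levels contribute at most
$$
C\sum_{j\ \rm inactive}L_j^{1-\beta}\le\frac CN\sum_j(j+1)^4L_j^{2-\beta}\le\frac CN.
$$
Consequently
$$
\hat g_t-g_t=\sum_{s\le t}\Gamma_{s,t}+\mathcal R_t+\nu_t.
$$
Here $\Gamma_{s,t}$ is $\mathcal G_s$-measurable and centred given $\mathcal G_{s-1}$, with $\|\Gamma_{s,t}\|_2\le C\bar\omega_{t-s}N^{-1/2}$, and $\|\mathcal R_t\|_2\le C/N$. The variables $\nu_t$ are the errors from sampling pairs. Given the whole filter they are centred and independent, and $\|\nu_t\|_2\le CN^{-1/2}$ by the proof of part (ii).

Taking expectations gives the bias bound. For the second bound, the variables $\sum_{t=s}^{T-1}c_t\Gamma_{s,t}$, for $0\le s<T$, are martingale differences with norms at most $CN^{-1/2}$. Their sum has norm at most $C\sqrt{T/N}$, as does $\sum_tc_t\nu_t$. The remainders contribute at most $CT/N$.

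The same argument with $\omega_n\le C(1+n)^{-\beta}$ proves the statements for $\mathcal F_t(\psi_t)$. ∎
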